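# Reachability of Stable Power Flows in Lossless Power Systems under Unconstrained Redispatch: A Dichotomy by Saliency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether every small-signal stable power flow can be reached from the no-load state by changing mechanical powers and field voltages slowly, without losing stability on the way. We consider lossless networks with a synchronous generator or a grid-forming inverter at every bus, and impose no limits on set-points or voltage magnitudes. If the d-axis and q-axis synchronous reactances of each component are equal, the set of strictly stable power flows is path-connected on every network, so even a circulating loop flow can be removed quasi-statically. For any unequal pair of reactances, however close, there is an 18-bus network of identical components with a stable power flow that cannot be reached. When the q-axis reactance is the larger one, this already happens on a uniform ring with flat voltage magnitudes, for a suitable range of line susceptances.

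**Keywords:** Power systems, Small-signal stability, Saliency, Loop flows, Quasi-static redispatch.

## 1. Introduction

A power system is moved between operating points by ramping its set-points. A stable target is useful for this purpose only if it can be approached through other stable operating points. Nishino, Onishi and Ishizaki (2025) expressed the small-signal stability of a lossless system of generators and grid-forming inverters through the power flow, the susceptance matrix, and the synchronous reactances $X_{\rm d}$ and $X_{\rm q}$. They treat the power flow as the free variable and derive the set-points from it. Their condition therefore defines a set of stable power flows, and a slow redispatch is a path in that set.

We ask whether this set is connected. The answer depends on saliency, that is, on whether $X_{\rm d}\neq X_{\rm q}$. For their model, with all buses dispatchable and no operating limits, we establish the following.

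- **(i)** Without saliency, any two strictly stable power flows are joined by a path of strictly stable power flows. The network is arbitrary, and the reactances may differ from bus to bus.
- **(ii)** Any amount of saliency, of either sign, destroys this property on a suitable 18-bus network.
- **(iii)** If $X_{\rm q}>X_{\rm d}$, the property also fails on every uniform ring with at least five buses whose line susceptance is slightly below an explicit threshold.

The closest earlier results hold the voltage magnitudes fixed. In that setting, Korsak (1972) found coexisting stable solutions that differ by a loop flow, and Arapostathis, Sastry and Varaiya (1981) exhibited separated stable domains in the space of angles. Coletta et al. (2016) explain the persistence of loop flows by their winding numbers, and remark that untwisting one calls for driving a voltage toward zero; see also Chertkov (2026). A winding number does not determine whether stability can be kept during such a maneuver. Fact (i) shows that it always can without saliency. Facts (ii) and (iii) give an obstruction that survives even when the voltages are completely free.

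Other work with variable voltages characterizes stability at a given point. Ishizaki, Nishino and Chakrabortty (2023) relate it to the convexity of an energy function for non-salient generators, and Bačić et al. (2026) give an exact criterion for inverters with voltage droop. Zhang and Chen (2026) observe that the latter criterion is a linear matrix inequality in lifted variables. This convexity does not decide connectedness, because the physical power flows form a nonlinear subset of the lifted space. To our knowledge, neither (i) nor the role of saliency in (ii) and (iii) has been reported.

Section 2 recalls the model. Section 3 states and proves (i) and (ii). Section 4 treats the ring, and Section 5 concludes.

## 2. Power System Model

We write $\mathrm j$ for the imaginary unit and $\mathbf 1$ for the all-ones vector. Products, quotients and powers of vectors are taken entrywise.

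### 2.1 Transmission Network Model

The network is connected and lossless, with $N\ge2$ buses. Its susceptance matrix $B$ is the negative of the Laplacian weighted by the line susceptances. A power flow is specified by the nonzero voltage phasors $v_i=V_i\exp(\mathrm j\theta_i)$, which determine the injections through

$$
Q_i+\mathrm jP_i=-\bar v_i(Bv)_i .
$$

We put $p_i:=P_i/V_i^2$ and $q_i:=Q_i/V_i^2$. The power flow $v=\mathbf 1$ is called the no-load state.

### 2.2 Generator and Inverter Models

Each bus carries one of the components of Nishino et al. (2025): a two-axis generator, a virtual synchronous generator, or a frequency droop inverter. A component may supply or consume power. Only its synchronous reactances $X_{{\rm d}i},X_{{\rm q}i}>0$ will matter. Define

$$
t_i:=q_i+\frac1{X_{{\rm q}i}},\qquad \beta_i:=q_i+\frac1{X_{{\rm d}i}},\qquad \kappa_i:=t_i-\beta_i .
$$

For $(p_i,t_i)\ne(0,0)$, the internal angle $\phi_i$ is given by $\tan\phi_i=p_i/t_i$. The mechanical power and field voltage that realize $v$ are

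$$
P_{{\rm m}i}=P_i,\qquad V_{{\rm fd}i}=X_{{\rm d}i}V_i(p_i\sin\phi_i+\beta_i\cos\phi_i).
$$

### 2.3 Stability Condition of Entire System

In this notation, the local quantities of Nishino et al. (2025) are

$$
\begin{aligned}
\gamma_i&=V_i^2(t_i\cos^2\phi_i+\beta_i\sin^2\phi_i),\\
\varGamma_i&=\frac{V_i^2}{\gamma_i}\left(\frac{t_i\cos^2\phi_i}{X_{{\rm d}i}}+\frac{\beta_i\sin^2\phi_i}{X_{{\rm q}i}}-p_i^2-2\kappa_ip_i\sin\phi_i\cos\phi_i\right),
\end{aligned}\tag{1}
$$

where $\varGamma_i$ denotes the only nonzero entry of their local block. Their stability matrix is the Hessian of $-\frac12v^*Bv$ in $(\theta,V)$, with $\varGamma_i$ added at position $(V_i,V_i)$. On a variation $w=v(\eta+\mathrm j\vartheta)$ with $\eta,\vartheta\in\mathbb R^N$, its quadratic form is

$$
\mathcal M_v(w)=-w^*Bw+\sum_iV_i^2\left(\varGamma_i\eta_i^2+2p_i\eta_i\vartheta_i-q_i\vartheta_i^2\right).\tag{2}
$$

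Their main theorem characterizes small-signal stability by $\gamma_i>0$ for all $i$ and $\mathcal M_v\succeq0$. The uniform phase shift $w=\mathrm jv$ always lies in the kernel. We set aside the marginal case of a larger kernel, where linearization is inconclusive.

**Definition 1.** A power flow $v$ is **strictly stable** if all $\gamma_i$ are positive and $\mathcal M_v\succeq0$ has kernel $\mathbb R\,\mathrm jv$. The set of such power flows is denoted by $\mathcal S$.

The set $\mathcal S$ contains $\mathbf 1$. Both $\mathcal S$ and the inertia of $\mathcal M_v$ are invariant under multiplication of $v$ by a nonzero complex number.

## 3. Main Result

### 3.1 Characterization of Reachability

**Definition 2.** A power flow $v\in\mathcal S$ is **reachable** if a continuous path in $\mathcal S$ joins it to $\mathbf 1$. It is **enclosed** if every continuous path of power flows from it to $\mathbf 1$ contains a point at which the form (2) takes a negative value.

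An enclosed power flow cannot be reached even if marginal states are allowed along the way.

**Theorem 1.**

**(a)** *If $X_{{\rm d}i}=X_{{\rm q}i}$ for all $i$, then on every connected network all strictly stable power flows are reachable.*

**(b)** *Given 18 components whose differences $X_{{\rm d}i}-X_{{\rm q}i}$ are all positive or all negative, there is a network connecting them that has an enclosed power flow.*

*In particular, if every bus has the reactances $(X_{\rm d},X_{\rm q})$, then $\mathcal S$ is path-connected for all connected networks if and only if $X_{\rm d}=X_{\rm q}$.*

The path in (a) lowers the field voltages so that the components become passive followers one after another. It may pass through very low voltages. The network in (b) is a complete graph with weak lines, and some line angles of its enclosed power flow exceed $\pi/2$. Section 4 gives an example with acute line angles when $X_{\rm q}>X_{\rm d}$.

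### 3.2 Reduction to Internal Voltages

We first separate the effect of saliency by a Kron reduction (Dörfler and Bullo, 2013). Let

$$
X:=\operatorname{diag}(X_{{\rm d}i}),\qquad K:=(X-XBX)^{-1},\qquad e:=v-XBv,
$$

so that $v=XKe$. The matrix $X-XBX$ is positive definite and irreducible, with nonpositive off-diagonal entries. Hence all entries of $K$ are positive.

For any real symmetric $K$ and any $e\in\mathbb C^N$, define the symmetric matrix $H_K(e)$ by

$$
x^{\sf T}H_K(e)x=\sum_{i<k}K_{ik}\operatorname{Re}(\bar e_ie_k)(x_i-x_k)^2 .
$$

We call a symmetric matrix *definite modulo $\mathbf 1$* if it is positive semidefinite with kernel $\mathbb R\mathbf 1$. For $t_i,\beta_i>0$ and $x\in\mathbb R^N$, put

$$
\chi_i:=\frac{\kappa_i^3\,p_i^2}{\beta_i(t_i^3+\beta_ip_i^2)},\qquad
\ell_i(x):=\frac{\operatorname{Re}\big(\mathrm j\,\bar v_i\,(XK(ex))_i\big)}{V_i}.\tag{3}
$$

**Lemma 1.** *Suppose that $t_i,\beta_i>0$ for all $i$.*

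1. *If $\mathcal M_v\succeq0$, then $x^{\sf T}H_K(e)x+\sum_i\chi_i\ell_i(x)^2\ge0$ for all $x\in\mathbb R^N$.*
2. *If $|\chi_i|\le1/(2X_{{\rm d}i})$ for all $i$, there is a symmetric matrix $\tilde H$ with $\tilde H\mathbf 1=0$ that has as many negative and zero eigenvalues as $\mathcal M_v$ and satisfies*

$$
\Big|x^{\sf T}\tilde Hx-x^{\sf T}H_K(e)x-\sum_i\chi_i\ell_i(x)^2\Big|\le2\sum_iX_{{\rm d}i}\chi_i^2\ell_i(x)^2 .
$$

*Proof.* Substitute $\tan\phi=p/t$ in (1) and use $\beta(t^2+\kappa t+\kappa^2)=t^3-\kappa^3$. Omitting the bus index, we obtain

$$
\varGamma=\frac1{X_{\rm d}}-p^2\,\frac{p^2+t^2+\kappa t+\kappa^2}{t^3+\beta p^2}
=\frac1{X_{\rm d}}-\frac{p^2}{\beta}+\chi .\tag{4}
$$

Thus $X_{\rm q}$ enters only through $\chi$, which is of third order in the saliency. Consider the form

$$
\mathcal Q(x,w):=w^*(X^{-1}-B)w-2\operatorname{Re}\big(\mathrm j\,w^*X^{-1}(ex)\big)+\sum_iV_i^2(\beta_ix_i^2+\chi_i\eta_i^2).
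$$

Since $e_i/X_{{\rm d}i}=v_i(\beta_i+\mathrm jp_i)$, the middle term is $-2\sum_iV_i^2x_i(\beta_i\vartheta_i-p_i\eta_i)$. The $x$-block of $\mathcal Q$ is positive definite, and (4) gives $\min_x\mathcal Q(x,w)=\mathcal M_v(w)$.

On the other hand, substituting $w=\mathrm jXK(ex)+\tilde w$ gives

$$
\mathcal Q=x^{\sf T}H_K(e)x+\tilde w^*(X^{-1}-B)\tilde w+\sum_i\chi_i(\ell_i(x)+\xi_i)^2,
$$

where $\xi_i:=\operatorname{Re}(\bar v_i\tilde w_i)/V_i$. Taking $\tilde w=0$ proves the first claim.

Under the bound on $\chi_i$, the $\tilde w$-block is positive definite. Let $\tilde H$ be its Schur complement. The eigenvalue counts agree by additivity of inertia, and $\tilde H\mathbf 1=0$ because $\ell_i(\mathbf 1)=0$. The estimate follows from $-B\succeq0$, $|\xi_i|\le|\tilde w_i|$, and

$$
\frac{\xi_i^2}{2X_{{\rm d}i}}+2\chi_i\ell_i\xi_i\ge-2X_{{\rm d}i}\chi_i^2\ell_i^2 .\qquad\square
$$

The next identity is the classical ground-state transform, applied to a Laplacian with signed weights.

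**Lemma 2.** *For a positive vector $r$ and $R=\operatorname{diag}(r)$,*

$$
R^{-1}H_K(re)R^{-1}=H_K(e)-\operatorname{diag}\big((H_K(e)r)/r\big).
$$

*Proof.* Both sides have the same off-diagonal entries, and both annihilate $r$. $\square$

### 3.3 Proof of Sufficiency

We prove Theorem 1(a). Let $\Omega(K)$ be the open set of $e\in\mathbb C^N$ for which $H_K(e)$ is definite modulo $\mathbf 1$. For $N=1$, put $\Omega(K):=\mathbb C\setminus\{0\}$.

Without saliency, we have $\chi_i=0$, $t_i=\beta_i$ and $\gamma_i=V_i^2\beta_i$. By Lemma 1, $v\in\mathcal S$ implies $e\in\Omega(K)$. Conversely, if $e\in\Omega(K)$, then

$$
0<H_K(e)_{ii}=\frac{\operatorname{Re}(\bar e_iv_i)}{X_{{\rm d}i}}-K_{ii}|e_i|^2 .
$$

Hence $v_i\ne0$ and $\beta_i>0$, and Lemma 1 gives $v\in\mathcal S$.

It remains to show that $\Omega(K)$ is path-connected for every symmetric $K$ with positive off-diagonal entries. We use induction on $N$, the case $N=1$ being clear. Two elementary facts are needed. First, $\Omega(K)$ contains all positive vectors. Second, a symmetric matrix with a positive null vector is positive semidefinite with a one-dimensional kernel exactly when deleting its first row and column leaves a positive definite matrix.

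#### Lowering One Field Voltage

Let $e\in\Omega(K)$ and $H:=H_K(e)$. Let $H'\succ0$ be obtained from $H$ by deleting index 1. Choose a positive vector $\lambda=(\lambda_2,\dots,\lambda_N)$ such that the entries of $H'^{-1}\lambda$ are distinct. The largest entry is positive because $\lambda^{\sf T}H'^{-1}\lambda>0$. Rescale $\lambda$ so that this entry equals 1, and let $k\ge2$ be its index. Define

$$
r(s):=\big(1,\ \mathbf 1-sH'^{-1}\lambda\big),\qquad0\le s\le1 .
$$

Then $r_k(s)=1-s$, all other entries remain positive, and $(Hr(s))_i=-s\lambda_i$ for $i\ge2$. For $s<1$, deleting index 1 from the matrix in Lemma 2 leaves

$$
H'+\operatorname{diag}\big(s\lambda_i/r_i(s)\big)\succ0 .
$$

Therefore $r(s)e\in\Omega(K)$ for $0\le s<1$.

Let the subscript $-k$ denote deletion of index $k$. Put $f(s):=(r(s)e)_{-k}$ and $h(f):=\sum_{i\ne k}K_{ki}f_i$. At $s=1$, with $r=r(1)$ and $R=\operatorname{diag}(r_{-k})$, we have

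$$
R^{-1}H_{K_{-k}}(f(1))R^{-1}=H_{-k}-\operatorname{diag}\big((Hr)_i/r_i\big)_{i\ne k}.
$$

Indeed, the off-diagonal entries agree, and both sides annihilate $r_{-k}$ because $r_k=0$. Deleting index 1 again leaves a positive definite matrix. Thus

$$
f(1)\in\Omega(K_{-k}),\qquad \operatorname{Re}\big(\bar e_kh(f(1))\big)=-(Hr)_k=\lambda_k>0 .\tag{5}
$$

#### Moving the Remaining Components

Consider the open set

$$
\mathcal P:=\big\{(f,g)\in\Omega(K_{-k})\times\mathbb C:\ \operatorname{Re}(\bar g\,h(f))>0\big\}.
$$

By induction, $\Omega(K_{-k})$ is a connected open set. It remains connected after removal of the subspace $h=0$, which has real codimension two. Each $(f,g)\in\mathcal P$ is joined to $(f,h(f))$ by a segment in $\mathcal P$. Hence $\mathcal P$ is path-connected.

Let $(f,g)$ range over a compact subset of $\mathcal P$, and write $(f,\epsilon g)$ for the vector with $\epsilon g$ inserted at position $k$. There are constants $c,C>0$ such that, whenever $x_1=0$,

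$$
x^{\sf T}H_K(f,\epsilon g)x\ge c|x_{-k}|^2+\epsilon\big(cx_k^2-C|x_k||x_{-k}|-C|x_{-k}|^2\big).
$$

So $(f,\epsilon g)\in\Omega(K)$ for all small $\epsilon>0$, uniformly on the compact set.

By (5), the curve $(f(s),e_k)$ lies in $\mathcal P$ for $s$ in some interval $[s_0,1]$ with $s_0<1$. Extend it within $\mathcal P$ to $(\mathbf 1,1)$, and choose $\epsilon<1-s_0$ small enough for this compact curve. Starting from $e$, follow $r(s)e$ until $s=1-\epsilon$. Then follow the rest of the curve with its last coordinate multiplied by $\epsilon$. This path stays in $\Omega(K)$ and ends at a positive vector, which a segment joins to $\mathbf 1$. This proves Theorem 1(a). $\square$

### 3.4 Proof of Necessity

We prove Theorem 1(b). We first construct a marginal non-salient state that loses stability in every direction except along a four-parameter family of magnitude changes. We then show that the cubic term $\chi_i$ blocks these four directions as well. A small adjustment of the lines makes the center strictly stable.

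#### A Degenerate Non-Salient State

Let $N=18$, $s_i=\pi i/9$, $z_i=\exp(\mathrm js_i)$, and $\sigma=z^9$, so that $\sigma_i=(-1)^i$. Let $\mathcal N\subset\mathbb R^{18}$ be the space of real trigonometric polynomials of degree at most two, sampled at the points $s_i$. A prime on an element of $\mathcal N$ denotes differentiation in $s$.

Let $A_0$ be the circulant matrix with $A_0z^k=a_kz^k$, where $a_k=a_{-k}=a_{k+18}$ and

$$
(a_0,\dots,a_9)=(69,58,47,36,25,16,9,4,1,0).
$$

Put $\mu_m(k):=2a_k-a_{k+m}-a_{k-m}$. These are the eigenvalues of the matrix with entries $(A_0)_{il}|z_i^m-z_l^m|^2$. We have

$$
\mu_1(0)=22,\qquad\mu_1(k)=0\ \ (1\le|k|\le3),\qquad\mu_1(k)=-2\ \ (4\le k\le14).
$$

The off-diagonal entries of $A_0$ are positive, since Fourier inversion gives

$$
(A_0)_{il}|z_i-z_l|^2=\frac19\sum_{k=4}^{14}\big(1-\cos k(s_i-s_l)\big).
$$

Because $\chi_i$ vanishes when $P_i=0$, we deform $A_0$ to create an exchange of active power. For $k=0,\dots,4$, put $m_k=k^2+11k$. Let $A_\alpha$ act on the pair $(z^k,\mathrm j\sigma z^k)$, and on its complex conjugate pair, by the matrix

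$$
\begin{bmatrix}69-11k+\alpha^2(69+m_k)&-\alpha m_k\\-\alpha m_k&k^2\end{bmatrix}.
$$

These pairs cover all 18 Fourier modes, and the definition is consistent at $k=0$ because $m_0=0$. The result is a real symmetric matrix that equals $A_0$ at $\alpha=0$. Write $A=A_\alpha$ and

$$
e^\circ:=\frac{z^2(\mathbf 1+\mathrm j\alpha\sigma)}{\sqrt{1+\alpha^2}},\qquad
\mathcal Ax:=\frac{A(e^\circ x)}{e^\circ}.
$$

Applying the displayed matrix to $(1,\alpha)^{\sf T}$ shows that

$$
\mathcal Ax=47x-69\mathrm j\alpha\sigma x+11\mathrm j\,x',\qquad x\in\mathcal N.\tag{6}
$$

Expand by degree in $\zeta\in\mathbb C^{18}$:

$$
H_A\big(e^\circ(\mathbf 1+\zeta)\big)=H_0+H_1(\zeta)+H_2(\zeta).
$$

Since $|e_i^\circ|=1$, for real $x,y$ we have

$$
\begin{aligned}
H_0x&=\operatorname{Re}(x\mathcal A\mathbf 1-\mathcal Ax),\qquad H_2(\zeta)=H_A(e^\circ\zeta),\\
x^{\sf T}H_1(\zeta)y&=\operatorname{Re}\,\zeta^*\big(\mathcal A(xy)-x\mathcal Ay-y\mathcal Ax+xy\,\mathcal A\mathbf 1\big).
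\end{aligned}\tag{7}
$$

By (6), $H_0$ vanishes on $\mathcal N$. At $\alpha=0$, its eigenvalue on $z^{\pm n}$ is $\lambda_n=\mu_n(2)/2$, and

$$
(\lambda_0,\dots,\lambda_9)=(0,0,0,10,19,27,34,39,42,43).
$$

Hence, for small $\alpha$, the matrix $H_0$ is positive semidefinite with kernel $\mathcal N$, and its pseudoinverse $H_0^+$ is continuous in $\alpha$. For small $\alpha$, the off-diagonal entries of $A$ are also positive. Moreover, $\operatorname{Re}(\bar e^\circ_ie^\circ_k)\ne0$, because the phases of $z^2$ are multiples of $40^\circ$.

#### Quadratic Relations

A *relation* is a finite signed sum $Y=\sum\pm xx^{\sf T}$, with each $x\in\mathcal N$, such that $\sum\pm x^2=0$ as a trigonometric polynomial. Differentiation then gives $\sum\pm xx'=0$. Put

$$
\langle Y,M\rangle:=\sum\pm x^{\sf T}Mx,\qquad n_Y:=\sum\pm(x')^2 .
$$

By (6) and (7), every relation satisfies

$$
\langle Y,H_1(\zeta)\rangle=0,\qquad\langle Y,D\rangle=0\quad\text{for every diagonal }D.\tag{8}
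$$

We use five relations. For a parameter $\nu>0$, let $Y_0$ correspond to

$$
\cos^2s+\sin^2s+\nu(\cos^22s+\sin^22s)-(1+\nu)1^2=0 .
$$

Let $Y_1,\dots,Y_4$ come, by polarization, from the real and imaginary parts of

$$
z^2\cdot z^{-1}-1\cdot z=0,\qquad z\cdot z-1\cdot z^2=0.
$$

Then $n_{Y_0}$ is constant, and

$$
(n_{Y_1},\dots,n_{Y_4})=(2\cos s,\ 2\sin s,\ -\cos2s,\ -\sin2s).\tag{9}
$$

The following expression is the usual second-order term for a semidefinite constraint (Shapiro, 1997):

$$
\Psi_Y(\zeta):=\big\langle Y,\ H_2(\zeta)-H_1(\zeta)H_0^+H_1(\zeta)\big\rangle .
$$

**Lemma 3.** *For sufficiently small $\nu>0$, and then sufficiently small $\alpha$, the form $\Psi_{Y_0}$ is negative definite on*

$$
\mathcal Z:=\{\zeta\in\mathbb C^{18}:\ \operatorname{Re}\zeta\perp\mathcal N,\ \operatorname{Im}\zeta\perp\mathbf 1\}.
$$

*Proof.* By continuity, it suffices to treat $\alpha=0$. Write $\zeta=\sum_l\hat\zeta_lz^l$, with indices modulo 18, and put

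$$
d_{m,n}:=a_{2+m+n}-a_{2+m}-a_{2+n}+a_2 .
$$

Both $H_1$ and $H_2$ annihilate $\mathbf 1$, so (7) gives $\Psi_{Y_0}=9(\psi_1+\nu\psi_2)$, where

$$
\psi_m=\sum_l\mu_m(l+2)|\hat\zeta_l|^2-\sum_{n\notin\{0,\pm1,\pm2\}}\frac{\big|d_{m,n}\overline{\hat\zeta_{m+n}}+d_{-m,-n}\hat\zeta_{-m-n}\big|^2}{2\lambda_n}.
$$

Each $\psi_m$ splits into blocks in the pairs $(\hat\zeta_l,\hat\zeta_{-l})$. On $\mathcal Z$, we have $\hat\zeta_0=0$, and $\hat\zeta_{-l}=-\overline{\hat\zeta_l}$ for $l=1,2$. The blocks are as follows.

- For $6\le l\le9$, we have $\mu_1(2\pm l)=-2$. So $\psi_1$ is negative definite.
- For $3\le l\le5$, the first sum in $\psi_1$ contributes $-2|\hat\zeta_l|^2$. If $\hat\zeta_l=0$, the term $n=-l-1$ is a negative multiple of $|\hat\zeta_{-l}|^2$, because $d_{1,-l-1}=22$. So $\psi_1$ is negative definite.
- For $l=2$, only $n=-3$ contributes to the second sum, with $d_{1,-3}=22$ and $d_{-1,3}=-2$. Thus $\psi_1=(22-2-24^2/20)|\hat\zeta_2|^2=-\frac{44}5|\hat\zeta_2|^2$.
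- For $l=1$, we have $\psi_1=0$. Here $\mu_2(1)=d_{2,-3}=22$ and $\mu_2(3)=d_{-2,3}=-2$, so the same computation gives $\psi_2=-\frac{44}5|\hat\zeta_1|^2$.

Therefore $\psi_1+\nu\psi_2$ is negative definite on every block for small $\nu>0$. $\square$

From now on, $\nu$ and a sufficiently small $\alpha>0$ are fixed.

#### Construction of Transmission Network

Let $\omega_i:=\pm(2+\sigma_i)$, with the common sign of the differences $X_{{\rm d}i}-X_{{\rm q}i}$. Define $g_i>0$ by

$$
(X_{{\rm d}i}-X_{{\rm q}i})^3g_i^6=\omega_i .
$$

For $f$ near $e^\circ$, define the symmetric matrix $\Delta(f)$ by

$$
x^{\sf T}\Delta(f)x:=\sum_i\omega_i|f_i|^2\left(\operatorname{Im}\frac{(Af)_i}{f_i}\right)^2\left(\operatorname{Im}\frac{(A(fx)-xAf)_i}{f_i}\right)^2 .
$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $0<\tau\le1$. There is a real symmetric $\tilde A$ with zero diagonal, bounded uniformly in $\tau$, such that

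$$
H_{\tilde A}(e^\circ)=-\Delta(e^\circ)+\tau\Pi .\tag{10}
$$

This holds because the right-hand side has zero row sums and all $\operatorname{Re}(\bar e_i^\circ e_k^\circ)$ are nonzero.

For small $\epsilon>0$, let $\Lambda$ be the Laplacian with the positive weights $g_ig_k(A+\epsilon^3\tilde A)_{ik}$. Set

$$
K:=X^{-1}-\epsilon\Lambda,\qquad B:=X^{-1}-X^{-1}K^{-1}X^{-1}.
$$

Then $B$ is symmetric, $B\mathbf 1=0$, and $B=-\epsilon\Lambda+O(\epsilon^2)$. So $B$ is the susceptance matrix of a complete graph, and $K$ is its reduced matrix from Section 3.2.

Parametrize the power flows by $e=f/g$, with $f$ near $e^\circ$. Then $v=e-\epsilon X\Lambda e$ and $q+\mathrm jp=\epsilon(\Lambda e)/v$. In particular, $t_i,\beta_i>0$ for small $\epsilon$, and

$$
\begin{aligned}
p_i&=-\epsilon g_i^2\operatorname{Im}\frac{(Af)_i}{f_i}+O(\epsilon^2),\qquad
\chi_i=\frac{(X_{{\rm d}i}-X_{{\rm q}i})^3}{X_{{\rm d}i}^2}\,p_i^2+O(\epsilon^3),\\
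\ell_i(x)&=-\epsilon X_{{\rm d}i}\,g_i|f_i|\operatorname{Im}\frac{(A(fx)-xAf)_i}{f_i}+O(\epsilon^2|x|).
\end{aligned}
$$

Lemma 1 now gives, uniformly in $f$ and $\tau$,

$$
\epsilon^{-1}\tilde H=H_A(f)+\epsilon^3\big(H_{\tilde A}(f)+\Delta(f)\big)+O(\epsilon^4).\tag{11}
$$

At $f=e^\circ$, the right-hand side is $H_0+\epsilon^3\tau\Pi+O(\epsilon^4)$, and it annihilates $\mathbf 1$. Hence the corresponding power flow $v^\circ$ is strictly stable once $\epsilon/\tau$ is small.

#### Effect of Saliency on Magnitude Changes

Up to complex scaling, local coordinates around $e^\circ$ are given by

$$
f=u(\mathbf 1+\zeta)e^\circ,\qquad u=\mathbf 1+y,\qquad y\in\mathcal N\cap\mathbf 1^\perp,\quad\zeta\in\mathcal Z .
$$

Indeed, $\mathbb C^{18}=\mathbb C\mathbf 1\oplus(\mathcal N\cap\mathbf 1^\perp)\oplus\mathcal Z$ as a real vector space. We work in the box $|y|,|\zeta|\le\rho$, with $\rho$ small and $\epsilon\le\rho$. All constants below are independent of $\rho$, $\tau$ and $\epsilon$.

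Put $U=\operatorname{diag}(u)$ and

$$
E(y):=U^{-1}\big(H_{\tilde A}(ue^\circ)+\Delta(ue^\circ)\big)U^{-1}.
$$

For $x\in\mathcal N$, equation (6) gives

$$
x^{\sf T}U^{-1}\Delta(ue^\circ)U^{-1}x=121\sum_i\omega_i\Big(11\frac{u'}u-69\alpha\sigma\Big)_i^2\Big(x'-x\frac{u'}u\Big)_i^2 .
$$

When this is summed over a relation $Y$, the last factor becomes $n_Y(s_i)$. By Lemma 2 and (8), the contribution of $H_{\tilde A}$ to $\langle Y,E(y)\rangle$ does not depend on $y$. Using (10), we obtain for each of the five relations

$$
\begin{aligned}
\langle Y,E(y)\rangle
&=121\sum_i\omega_in_Y(s_i)\Big[\Big(11\frac{u'}u-69\alpha\sigma\Big)_i^2-(69\alpha)^2\Big]+O(\tau)\\
&=\mp\,2\cdot69\cdot11^3\,\alpha\sum_in_Y(s_i)\,y'(s_i)+O(|y|^2+\tau).
\end{aligned}
$$

In the last step, $\omega_i\sigma_i=\pm(1+2\sigma_i)$, and $\sigma$ is orthogonal to $n_Yy'$, which has degree at most four. The last sum vanishes for $Y_0$. By (9), its values for $Y_1,\dots,Y_4$ determine $y$. Therefore

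$$
|\langle Y_0,E(y)\rangle|\le C(|y|^2+\tau),\qquad
\max_{1\le m\le4}|\langle Y_m,E(y)\rangle|\ge c|y|-C(|y|^2+\tau).\tag{12}
$$

#### Enclosure of Stable Power Flow

Suppose that $\mathcal M_v\succeq0$ at a point of the box. Then $F:=\epsilon^{-1}U^{-1}\tilde HU^{-1}$ is positive semidefinite and satisfies $Fu=0$. By (11) and Lemma 2,

$$
F=H_0+H_1(\zeta)+H_2(\zeta)+D+\epsilon^3E(y)+O(\epsilon^3|\zeta|+\epsilon^4),
$$

where $D=-\operatorname{diag}\big(((H_1+H_2)y)/u\big)=O(\rho|\zeta|)$.

With respect to $\mathcal N\oplus\mathcal N^\perp$, the off-diagonal block of $F$ is that of $H_1(\zeta)$ up to $O(\rho|\zeta|+\epsilon^3)$. The block on $\mathcal N^\perp$ is positive definite, with inverse $H_0^++O(\rho)$. Let $\Sigma$ be the Schur complement on $\mathcal N$. Then $\Sigma\succeq0$ and $\Sigma u=0$. Using (8) and $\epsilon^3|\zeta|\le\epsilon^2|\zeta|^2+\epsilon^4$, we obtain

$$
\langle Y_m,\Sigma\rangle=\Psi_{Y_m}(\zeta)+\epsilon^3\langle Y_m,E(y)\rangle+O(\rho|\zeta|^2+\epsilon^4),\qquad0\le m\le4 .\tag{13}
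$$

Since $\Sigma\mathbf 1=-\Sigma y$, we have $\mathbf 1^{\sf T}\Sigma\mathbf 1=y^{\sf T}\Sigma y\le\rho^2\|\Sigma\|$. The other four vectors in $Y_0$ carry positive signs and form a basis of $\mathcal N$ together with $\mathbf 1$. As $\Sigma\succeq0$, it follows that $\langle Y_0,\Sigma\rangle\ge c\|\Sigma\|$ for small $\rho$.

Apply (13) with $m=0$, together with Lemma 3 and the first bound in (12). For small $\rho$, this yields

$$
\|\Sigma\|+|\zeta|^2\le C\epsilon^3(|y|^2+\tau+\epsilon).\tag{14}
$$

Insert (14) into (13) for $m=1,\dots,4$ and divide by $\epsilon^3$. The second bound in (12) gives

$$
|y|\le C(|y|^2+\tau+\epsilon).\tag{15}
$$

Now fix $\rho$ small enough for the preceding steps and so that $C\rho\le\frac12$. Then (15) gives $|y|\le2C(\tau+\epsilon)$. Choose $\tau$, and then $\epsilon$, so small that $v^\circ\in\mathcal S$ and that (14) and (15) force $|y|,|\zeta|<\rho$.

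With these choices, $\mathcal M_v$ takes a negative value at every boundary point of the box. The box contains $v^\circ$ in its interior. It does not contain the no-load state, which corresponds to the positive vector $f=g$. Every path between them, viewed modulo complex scaling, crosses the boundary. Hence $v^\circ$ is enclosed. $\square$

## 4. Ring Network Example

### 4.1 Parameter Settings

Consider a ring of $N\ge5$ identical components, with susceptance $b$ on every line. Put $\varphi=2\pi/N$ and $z_i=\exp(\mathrm ji\varphi)$. The power flow $v=z$ is a pure loop flow, known as a twisted state in the oscillator literature (Wiley, Strogatz and Girvan, 2006). It has unit voltage magnitudes, line angles $\varphi$, and no active power injections. Define

$$
b^\star:=\frac{\cos\varphi}{2X_{\rm d}\sin^2\varphi}.
$$

For $N=18$ and $X_{\rm d}=0.10$ pu, the line angles are $20^\circ$ and $b^\star\approx40.2$ pu. This is comparable to the susceptances in the example of Nishino et al. (2025).

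### 4.2 Results

**Proposition 1.** *The loop flow $z$ is strictly stable for $0<b<b^\star$. In this range, it is reachable if $X_{\rm q}=X_{\rm d}$. If $X_{\rm q}>X_{\rm d}$, it is enclosed for all $b<b^\star$ sufficiently close to $b^\star$.*

*Proof.* The eigenvalue $k_l$ of $K$ on $z^l$ is proportional to $1/(\xi-\cos l\varphi)$, where $\xi=1+1/(2bX_{\rm d})$. Clearing denominators shows that $2k_l-k_{l+m}-k_{l-m}$ has the sign of

$$
(1-\cos m\varphi)\big(\cos^2l\varphi+\xi\cos l\varphi-1-\cos m\varphi\big).\tag{16}
$$

The value $b=b^\star$ corresponds to $\cos^2\varphi+\xi\cos\varphi=1+\cos\varphi$.

At $v=z$, we have $p_i=0$ and $q_i>0$. So $\chi_i=0$, and $e$ is a positive multiple of $z$. The eigenvalues of $H_K(z)$ are $k_1-(k_{1+m}+k_{1-m})/2$. By (16), they are positive for $m\not\equiv0$ when $b<b^\star$. Lemma 1 gives strict stability, and Theorem 1(a) gives reachability in the non-salient case.

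Now let $X_{\rm q}>X_{\rm d}$ and $b=b^\star$. Put $\mu(l):=2k_l-k_{l+1}-k_{l-1}$. By (16), it has the sign of $\cos l\varphi-\cos\varphi$. Thus $\mu(\pm1)=0$, and $\mu(l)<0$ for $l\not\equiv0,\pm1$. Suppose that $e$ is close to $z$ and $\mathcal M_v\succeq0$. We claim that $e$ is a multiple of $z$.

We adapt the conformal centering argument of Hersch (1970). For small $a\in\mathbb C$, put

$$
r_i=|1-\bar az_i|^2,\qquad f=e/r,\qquad x_i=\frac{z_i-a}{1-\bar az_i}.
$$

At $e=z$, we have $\sum_if_i=Na+O(|a|^2)$. By the implicit function theorem, $a$ can be chosen near zero so that $f=\sum_l\hat f_lz^l$ has $\hat f_0=0$. Note that

$$
r_ir_k|x_i-x_k|^2=(1-|a|^2)^2|z_i-z_k|^2 .
$$

Applying the first part of Lemma 1 to $\operatorname{Re}x$ and $\operatorname{Im}x$ and adding gives

$$
0\le\frac N2(1-|a|^2)^2\sum_l\mu(l)|\hat f_l|^2+\sum_i\chi_i\big(\ell_i(\operatorname{Re}x)^2+\ell_i(\operatorname{Im}x)^2\big).
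$$

At $e=z$, the last bracket equals $V_i^2(k_0-k_2)^2/(4k_1^2)$, so it is positive nearby. Since $\kappa_i<0$, we have $\chi_i\le0$, with equality only if $P_i=0$. Every term on the right is therefore nonpositive and must vanish. We conclude that $P=0$ and $f=\hat f_1z+\hat f_{-1}\bar z$. Moreover, $H_K(e)\succeq0$ by Lemma 1, so $H_K(e)x=0$.

By Lemma 2, $H_K(f)$ minus a diagonal matrix annihilates $r$, $rx$ and $r\bar x$. These vectors span the same space as $\mathbf 1,z,\bar z$. Since $H_K(f)\mathbf 1=0$, the diagonal matrix is zero, and hence $H_K(f)z=0$. Summing over rotations of the ring, and using $N\ge5$, we obtain

$$
0=z^{\sf T}H_K(f)z=-\overline{\hat f_1}\,\hat f_{-1}\sum_{i<k}K_{ik}|z_i-z_k|^2 .
$$

Thus $\hat f_{-1}=0$ and $e=\hat f_1rz$. Computing $v=X_{\rm d}Ke$ shows that $P_i$ is a nonzero multiple of $(k_0-k_2)\operatorname{Im}(\bar az_i)$. So $P=0$ forces $a=0$, which proves the claim.

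Consequently, at $b=b^\star$, the form $\mathcal M_v$ takes a negative value at every point of a small sphere around $z$, taken modulo complex scaling. By compactness, this remains true for $b$ near $b^\star$. The sphere separates $z$ from $\mathbf 1$. $\square$

At the loop flow itself, the form (2) does not depend on $X_{\rm q}$. Two systems can therefore have the same stability matrix at the same operating point, while the loop flow can be removed quasi-statically in only one of them.

## 5. Conclusion

For lossless systems of generators and grid-forming inverters with unrestricted set-points, equal d-axis and q-axis reactances guarantee that every strictly stable power flow is reachable from no load. For no unequal pair of reactances does this guarantee hold on all networks, even though saliency enters the stability matrix only at third order in the examples above.

The enclosed regions constructed here are small, and we have not estimated their size. It remains open whether the usual saliency $X_{\rm q}<X_{\rm d}$ can enclose a power flow whose line angles are all acute. It is also open how far the voltages must drop along a connecting path in the non-salient case.
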